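# Minimax Regret and the Price of an Unknown Horizon in Contextual Bandits with Rewards Generated by a Marginally Stable Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Gornet, Hosseinzadeh and Sinopoli, an unknown linear Gaussian system with drift generates the contexts and the rewards of $k$ actions. We determine, up to logarithmic factors, the minimax expected regret in excess of that of the context-based Kalman filter that knows the system. The worst case is over systems with bounded parameters, a uniformly stable filter started in steady state, dimension at most $d$, and state matrix satisfying $\|\Gamma^t\|=O(t^{r-1})$, for given integers $1\le r<d$. If the horizon $n$ is known and $2\le k\le\sqrt n$, the rate is $kn^{rd/(r+d)}$. If it is unknown and $k$ is fixed, the best exponent of $n$ is $r$. For $r=1$, an exponent below one is therefore attainable with the horizon and unattainable without it. If $r=1$ and the process noise covariance is bounded below, the two exponents are $2/3$ and $1$ for every $d\ge2$. We also find the exponent when the horizon is only known to lie in $[N^\gamma,N]$. The hard systems have eigenvalues that approach one as the horizon grows, so the lower bounds concern guarantees that are uniform over systems.

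## I. Introduction

A learner in a stochastic multi-armed bandit must decide how much reward to give up for information [3]. When rewards are bounded and stationary, this decision hardly requires knowing the number of rounds. The minimax rate is available without the horizon, either directly [10] or by the doubling trick [11]. Horizon knowledge is known to matter for the tails of the regret [12], and in rested bandits whose optimal policy itself depends on the horizon [13].

Gornet, Hosseinzadeh and Sinopoli [1], [2] study bandits whose rewards and contexts come from a Linear Gaussian Dynamical System (LGDS). Related models without contexts appear in [8], [9]. The algorithm PIES of [2] explores for a preset time. Its successor ARES [1] replaces the preset by an optimistic bonus and takes no horizon as input. Both regress rewards on the last $s$ contexts. The rates stated in [1, Theorem 2 and Corollary 1] are $k\sqrt n$ up to logarithms once $s$ is a large multiple of $\log n$. However, the model permits drift and marginal stability, and the explicit bounds in the appendix of [1] multiply this rate by the size of the contexts, which can grow polynomially.

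For prediction with full information, such growth is harmless. Tsiamis and Pappas [6] and Ghai et al. [7] compete with the Kalman filter at polylogarithmic regret, with no dependence on the spectral gap of the state matrix. For linear bandits, one can count the rounds with a wide confidence interval and charge each of them the range of the rewards [3, Exercise 19.3], [5]. This makes the cost of large rewards additive. We know of no published result that determines whether this cost is necessary for an LGDS.

We show that a polynomial cost is necessary, and that its size depends on what is known about the horizon, although the benchmark policy does not. Under the assumptions of Section II, the optimal exponents of $n$ in the worst-case excess regret are as follows, for fixed $k\ge2$ and dimension at most $d$.

| Systems | Horizon known | Horizon in $[N^\gamma,N]$ | Horizon unknown |
|---|---|---|---|
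| $\Vert\Gamma^t\Vert=O(t^{r-1})$, $1\le r<d$ | $\dfrac{rd}{r+d}$ | $\min\left\{r,\dfrac{rd}{r+\gamma d}\right\}$ | $r$ |
| $r=1$, $d\ge2$, process noise bounded below | $\dfrac23$ | $\dfrac{2}{2+\gamma}$ | $1$ |

In the first two columns of exponents, the optimal dependence on $k$ is linear for $k\le N^{\gamma/2}$, where $\gamma=1$ means a known horizon. The results limit improvements of [1] in three ways. No learner has a uniform $\sqrt n$ rate. The factor $k$ cannot be lowered to $\sqrt k$. Finally, exploration tuned to the horizon is polynomially better than every horizon-free rule, including ARES.

Section II defines the system classes and the regret. Section III gives the reward predictor, and Section IV bounds its error. Section V contains the strategy and the matching lower bound. Section VI examines a two-state example, and Section VII lists what remains open. Proofs are in the appendices.

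**Notation:** We write $[k]=\{1,\dots,k\}$, $i\wedge j=\min\{i,j\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Other norms are Euclidean or spectral, and $\mathbf e_j$ is a standard basis vector. The integer $N$ bounds the horizon, and $L=\lceil\log N\rceil$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ and the phrase "large $N$" hide constants depending only on $B$, $d$ and, where present, $\gamma$. An event is *negligible* if its probability is at most $e^{-\chi L^2}$ for large $N$, for such a constant $\chi>0$.

## II. Problem Statement

The state $z_t$, the context $\theta_t\in\mathbb R^m$ and the reward $X_{a,t}$ of action $a\in[k]$ obey

$$
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, & \xi_t\sim\mathscr N(\mu,Q),\quad z_0\sim\mathscr N(0,\Sigma_0),\\
\theta_t=C_\theta z_t+\phi_t, & \phi_t\sim\mathscr N(0,R),\\
X_{a,t}=\langle c_a,z_t\rangle+\eta_{a,t}, & \eta_{a,t}\sim\mathscr N(0,\sigma_\eta^2).
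\end{cases}\tag{1}
$$

The initial state and all noises are independent. In round $t\ge1$ the learner knows $\theta_0,\dots,\theta_{t-1}$ and its own earlier actions and rewards. It chooses $a_t$, possibly at random, and receives $X_{a_t,t}$. The parameters of (1) are unknown. Fix integers $1\le r\le d$ and a constant $B\ge1$.

**Assumption 1.** The state has dimension at most $d$, and $\|\Gamma^t\|\le Bt^{r-1}$ for all $t\ge1$. Moreover $R\succ0$, $(\Gamma,C_\theta)$ is observable, and $(\Gamma,Q^{1/2})$ is controllable.

Let $P$ be the positive definite solution of the Riccati equation $P=\Gamma(P-KC_\theta P)\Gamma^\top+Q$, where $K=PC_\theta^\top(C_\theta PC_\theta^\top+R)^{-1}$. With $A=\Gamma-\Gamma KC_\theta$, the steady-state Kalman filter is

$$
\hat z_0=0,\qquad \hat z_{t+1}=A\hat z_t+\Gamma K\theta_t+\mu,\qquad \hat X_{a,t}=\langle c_a,\hat z_t\rangle. \tag{2}
$$

**Assumption 2.** We have $\Sigma_0=P$, $\|A^t\|\le Be^{-t/B}$ for $t\ge0$, and $1/B\le\sigma_\eta\le B$. The integer $m$ and the norms of $C_\theta,K,P,Q,R,\mu,c_1,\dots,c_k$ are at most $B$.

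Let $\mathscr S(r,d)$ be the class of environments satisfying both assumptions. Let $\mathscr S_+(d)$ consist of those members of $\mathscr S(1,d)$ with $Q\succeq I/B$. For this class we always put $r=1$.

Since $\Sigma_0=P$, the filter is exact. The error $e_t=z_t-\hat z_t\sim\mathscr N(0,P)$ is independent of $\theta_0,\dots,\theta_{t-1}$, and

$$
e_{t+1}=Ae_t+(\xi_t-\mu)-\Gamma K\phi_t. \tag{3}
$$

The expected regret is $R_n=\mathbb E\sum_{t=1}^n(\max_a\langle c_a,z_t\rangle-X_{a_t,t})$. It can be linear in $n$ even when the system is known. To isolate the cost of learning, we subtract the regret $R_n^{\rm K}$ of the *Kalman oracle*. This oracle plays $\arg\max_a\hat X_{a,t}$ and is the baseline in the experiments of [1]. The *excess regret* is

$$
R_n^{\rm ex}=R_n-R_n^{\rm K}=\mathbb E\sum_{t=1}^n\Big(\max_a\hat X_{a,t}-X_{a_t,t}\Big). \tag{4}
$$

**Remark 1.** Every system allowed in [1], if started with covariance $P$, belongs to one of these classes. The same initialization is used in [6], [7]. The assumptions bound the memory of the filter. They place no lower bound on the spectral gap of $\Gamma$.

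## III. Delayed Matrix Representation of the System

Take the window $s=L^2$, and for $t\ge s$ put $\Theta_t=(\theta_{t-s}^\top,\dots,\theta_{t-1}^\top,1)^\top$. As in [1], iterating (2) gives

$$
\hat X_{a,t}=G_a^\top\Theta_t+\beta_a^t,\qquad X_{a,t}=\hat X_{a,t}+\varepsilon_a^t, \tag{5}
$$

where $\beta_a^t=\langle c_a,A^s\hat z_{t-s}\rangle$, $\varepsilon_a^t=\langle c_a,e_t\rangle+\eta_{a,t}$, and

$$
G_a^\top=c_a^\top\Big[A^{s-1}\Gamma K\ \ \cdots\ \ \Gamma K\ \ \sum_{j=0}^{s-1}A^j\mu\Big],\qquad \|G_a\|\lesssim1 .
$$

By (3), the residuals $\varepsilon_a^t$ are correlated in time. They need not be martingale differences for a learner that has seen recent rewards. We therefore withhold each reward for $s$ rounds. Delays are also used for dependent bandit noise in [14].

Let $\mathscr H_t$ be generated by $\theta_0,\dots,\theta_{t-1}$, the rewards $X_{a,u}$ of all actions for $u\le t-s$, and the learner's private randomness.

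**Lemma 1.** *Under Assumptions 1 and 2, for $t\ge s$, the conditional law of $\varepsilon_a^t$ given $\mathscr H_t$ is Gaussian with variance $O(1)$. Its mean $\psi_a^t$ is a centered Gaussian variable with $\mathbb E(\psi_a^t)^2\lesssim ke^{-2s/B}$.*

With $\mathscr T_a^t=\{u:s\le u\le t-s,\ a_u=a\}$, define

$$
V_a^t=I+\sum_{u\in\mathscr T_a^t}\Theta_u\Theta_u^\top,\qquad
\hat G_a^t=(V_a^t)^{-1}\sum_{u\in\mathscr T_a^t}\Theta_uX_{a,u},\qquad
w_a^t=\|\Theta_t\|_{(V_a^t)^{-1}}. \tag{6}
$$

## IV. Controlling Extrapolation Error

A wrong action in round $t$ can cost order $t^r$. Information is therefore cheap only in early rounds, and it must be extrapolated to much later ones. The analysis has three steps.

**• STEP 1:** Bounding the prediction error by the width $w_a^t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $k\le N$, and let each $a_t$ be $\mathscr H_t$-measurable. Outside a negligible event, for all $a\in[k]$ and $s\le t\le N$,*

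$$
\big|(\hat G_a^t)^\top\Theta_t-\hat X_{a,t}\big|\le L^4w_a^t+1/N .
$$

**• STEP 2:** Bounding the width by a few early samples.

Choose an integer spacing $h$ with $k\le h\le N$. Put

$$
q=d+1,\qquad J=L^4,\qquad b_i=i(s+3qh),\qquad \tau=b_J\lesssim L^6h .
$$

Draw $U_0,\dots,U_{J-1}$ independently and uniformly from $\{0,\dots,2qh-1\}$. The *probe rounds* of action $a$ are

$$
t_{i,a}=b_i+s+qh+\big((U_i+a)\bmod 2qh\big),\qquad 0\le i<J. \tag{7}
$$

These rounds are all distinct, and $t_{i,a}<b_{i+1}$. Define the extrapolation factor

$$
\Phi(n,h)=\begin{cases}(n/h)^d&\text{for }\mathscr S(r,d),\\ n/\sqrt h&\text{for }\mathscr S_+(d).\end{cases}
$$

**Theorem 2.** *Let the environment belong to either class, let $n\le N$, and let every action be played in its probe rounds. Outside a negligible event, $w_a^t\lesssim L^3\Phi(n,h)$ for all $a\in[k]$ and $\tau+s\le t\le n$.*

**• STEP 3:** Balancing the cost of a probe, about $h^r$, against $\Phi(n,h)$. This is done next.

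## V. Bandit Strategy

The strategy has two parts. **Part 1** plays the probes. Forced sampling is a familiar device [15], but here the number of samples is fixed at $L^4$ per action and their timing is tuned. **Part 2** uses optimism, as in [1], [4], in the remaining rounds.

**Algorithm: Spread Probing And Regression (SPAR)**

**Input:** $N$, $d$, $h$.

1. Draw the probe rounds (7).
2. In each round $t\le N$:
   - (a) If $t<s$, play action 1.
   - (b) If $t=t_{i,a}$ for some $i$ and $a$, play $a$.
   - (c) Otherwise play $\arg\max_a\big\{(\hat G_a^t)^\top\Theta_t+L^4w_a^t\big\}$.

**Theorem 3.** *For large $N$, $k\le h\le N$ and $n\le N$, SPAR satisfies, uniformly over either class,*

$$
R_n^{\rm ex}\lesssim L^{6r+6}\Big(\sqrt{kn}+k\min\big\{n^r,\ h^r+\Phi(n,h)\big\}\Big).
$$

### A. Can any learner do better than SPAR?

In this subsection, $\mathscr S$ is either $\mathscr S(r,d)$ with $1\le r<d$, or $\mathscr S_+(d)$ with $d\ge2$. The constant $B$ is at least a threshold $B_0(d)$. The learner is told that the horizon lies in $[N^\gamma,N]$, for a fixed $\gamma\in(0,1]$. Put

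$$
\kappa=\begin{cases}\min\Big\{r,\dfrac{rd}{r+\gamma d}\Big\}&\text{for }\mathscr S(r,d),\\[2mm] \dfrac2{2+\gamma}&\text{for }\mathscr S_+(d).\end{cases} \tag{8}
$$

**Theorem 4.** *For large $N$, $2\le k\le N$ and every learner, there are an environment in $\mathscr S$ and an integer $n\in[N^\gamma,N]$ with*

$$
R_n^{\rm ex}\gtrsim kn^\kappa/\ell_N .
$$

*For $\mathscr S(r,d)$, $\ell_N=1$ if $\kappa<r$ and $\ell_N=L$ if $\kappa=r$. For $\mathscr S_+(d)$, $\ell_N=L^2$, and the environment can be taken with $C_\theta=Q=R=I_2$ and $\sigma_\eta=1$.*

**Corollary 1.** *For large $N$ and $2\le k\le N^{\gamma/2}$,*

$$
L^{-2}\ \lesssim\ \inf_{\rm learners}\ \max_{N^\gamma\le n\le N}\ \sup_{\mathscr S}\ \frac{R_n^{\rm ex}}{kn^\kappa}\ \lesssim\ L^{6r+6}.
$$

*SPAR with $h=\lceil N^{\gamma\kappa/r}\rceil$ attains the upper bound. In particular, up to logarithms, the minimax rate with a known horizon is $kn^{rd/(r+d)}$ on $\mathscr S(r,d)$ and $kn^{2/3}$ on $\mathscr S_+(d)$.*

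A learner is *horizon-free* if it is a single policy defined for all $t\ge1$.

**Corollary 2.** *Fix $k\ge2$. No horizon-free learner has $\sup_{\mathscr S}R_n^{\rm ex}$ bounded by a constant multiple of $n^{r'}$ for some $r'<r$. On $\mathscr S(r,d)$, every such learner has $\sup_{\mathscr S}R_n^{\rm ex}\gtrsim kn^r/\log n$ for infinitely many $n$. Conversely, some horizon-free learner attains $n^r$ up to logarithmic factors.*

**Remark 2.** Corollary 2 applies to ARES with any fixed inputs and to every doubling scheme. Rough knowledge of the horizon does not help either. On $\mathscr S(1,d)$, (8) gives $\kappa=1$ as soon as $\gamma\le1-1/d$, that is, when the horizon is uncertain by a factor $N^{1/d}$.

**Remark 3.** The proof of Theorem 4 allows the learner to know the dynamics and to see the entire state trajectory in advance. Only the vectors $c_a$ are hidden. Better window selection, better identification of $\Gamma$, and filtering of past rewards therefore cannot avoid the bound.

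## VI. Example Study

For $\mathscr S_+(2)$ and $k=2$, the hard environments are explicit. Let $\rho=1-1/T$, $y_t=1-\rho^t$, and

$$
\Gamma=\begin{pmatrix}\rho&0\\2\rho/T&\rho^2\end{pmatrix},\qquad
\mu=\begin{pmatrix}1\\1/T\end{pmatrix},\qquad
c_1=\mathbf e_1,\qquad c_2=\frac{1\pm\epsilon}{y_T}\,\mathbf e_2,
$$

with $C_\theta=Q=R=I_2$ and $\sigma_\eta=1$. The mean state is $(Ty_t,Ty_t^2)$. Action 1 starts quickly, and action 2 catches up near round $T$.

Informally, playing action 2 in a round $t\le T/4$ costs about $t$, and the two signs change its reward by about $\epsilon(t^2/T+\sqrt t)$. Arriving at round $T$ without knowing the sign costs about $\epsilon T$. With $\epsilon=T^{-1/3}$, learning the sign and guessing it both cost about $T^{2/3}$.

A learner that knows the horizon can afford a probe near round $T^{2/3}$. For a horizon-free learner, that probe is already linear regret if play stops soon afterwards. If it is to keep an exponent below one, it must almost always stop probing early. It then cannot resolve much larger values of $\epsilon$.

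## VII. Conclusion

For the classes with $r<d$, the best uniform regret guarantee in the model of [1] is now determined up to logarithms, for each level of horizon knowledge. Two cases are not settled here. When $r=d\ge2$, Theorems 3 and 4 only place the known-horizon exponent between $d(d-1)/(2d-1)$ and $d/2$. Also, our hard systems have nonzero drift and vary with $N$, so we make no lower-bound claim for driftless systems or for the asymptotics of one fixed environment.

## Appendix A. Overview

Appendix B completes STEP 1, Appendix C completes STEP 2, and Appendix D proves the regret bound. Appendices E and F prove the lower bound and the corollaries.

A union of $N^{O(1)}$ negligible events with a common constant is negligible. Gaussian concentration for Lipschitz functions gives, for any Gaussian vector $Y$ with any mean,

$$
\mathbb P\big(\|Y\|>L(\mathbb E\|Y\|^2)^{1/2}\big)\le e^{-(L-1)^2/2}. \tag{A.1}
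$$

Expanding (1) and using Minkowski's inequality gives $\mathbb E\|z_t\|^2\lesssim(t+1)^{2r}$. The same bound holds for $\hat z_t$ and $\theta_t$. Hence, outside a negligible event,

$$
\|z_t\|+\|\hat z_t\|+\|\theta_t\|\lesssim L(t+1)^r\qquad(0\le t\le N). \tag{A.2}
$$

Since $\Theta_t$ has dimension $ms+1\lesssim L^2$, (A.2) implies

$$
\log\det\Big(I+\sum_{u\in\mathscr T}\Theta_u\Theta_u^\top\Big)\lesssim L^3\qquad\text{for every }\mathscr T\subseteq\{s,\dots,N\}. \tag{A.3}
$$

## Appendix B. Proofs for Lemma 1 and Theorem 1

*Proof of Lemma 1.* The contexts and the rewards of all actions are jointly Gaussian with $\varepsilon_a^t$, and independent of the private randomness. This gives the Gaussian claims. The conditional variance is at most $c_a^\top Pc_a+\sigma_\eta^2$.

Let $Y$ collect the rewards $X_{a',u}$ with $u\le t-s$, and let $Y'=Y-\mathbb E[Y\mid\theta_0,\dots,\theta_{t-1}]$. The independent reward noises give $\operatorname{Cov}(Y')\succeq\sigma_\eta^2I$. Since $\varepsilon_a^t$ is independent of these contexts,

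$$
\psi_a^t=\operatorname{Cov}(\varepsilon_a^t,Y)\operatorname{Cov}(Y')^{-1}Y'.
$$

By (3) and $\operatorname{Cov}(e_u,z_u)=P$, we have $\operatorname{Cov}(\varepsilon_a^t,X_{a',u})=c_a^\top A^{t-u}Pc_{a'}$. Therefore

$$
\mathbb E(\psi_a^t)^2\le\sigma_\eta^{-2}\sum_{a'\in[k]}\sum_{j\ge s}(c_a^\top A^jPc_{a'})^2\lesssim ke^{-2s/B}.\qquad\blacksquare
$$

*Proof of Theorem 1.* We use the following form of [4, Theorem 1]. Let $x_i$ be $\mathscr F_{i-1}$-measurable. Let $\zeta_i$ be $\mathscr F_i$-measurable, and centered and $\sigma$-sub-Gaussian given $\mathscr F_{i-1}$. Put $W_j=I+\sum_{i\le j}x_ix_i^\top$. With probability at least $1-\delta$, for all $j$,

$$
\Big\|\sum_{i\le j}\zeta_ix_i\Big\|_{W_j^{-1}}^2\le\sigma^2\big(\log\det W_j+2\log(1/\delta)\big). \tag{B.1}
$$

By (A.1), (A.2), Lemma 1 and $s=L^2$, outside a negligible event all $|\beta_a^u|$ and $|\psi_a^u|$ with $s\le u\le N$ are at most $1/N$. Write $V=V_a^t$ and $\zeta_a^u=\varepsilon_a^u-\psi_a^u$. By (5) and (6),

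$$
V(\hat G_a^t-G_a)=-G_a+\sum_{u\in\mathscr T_a^t}(\beta_a^u+\psi_a^u)\Theta_u+\sum_{u\in\mathscr T_a^t}\zeta_a^u\Theta_u .
$$

The first two terms have $V^{-1}$-norm $O(1)$, because $V\succeq I$ and $\|\Theta_u\|_{V^{-1}}\le1$ for $u\in\mathscr T_a^t$.

Split the last sum according to $u\bmod s$. The vector $\mathbf 1\{a_u=a\}\Theta_u$ is $\mathscr H_u$-measurable. The variable $\zeta_a^u$ is $\mathscr H_{u+s}$-measurable, and given $\mathscr H_u$ it is a centered Gaussian with variance $O(1)$. Thus (B.1) applies to each action and each residue class. Take $\delta=e^{-L^2}$.

The matrix $V$ dominates the Gram matrix $W_j$ of each class. By (A.3), each of the $s$ partial sums has $V^{-1}$-norm $O(L^{3/2})$. Hence $\|\hat G_a^t-G_a\|_V\lesssim L^{7/2}$, which is at most $L^4$ for large $N$. Cauchy–Schwarz and (5) finish the proof. $\blacksquare$

## Appendix C. Proof for Theorem 2

### C.1. Extrapolating a linear recurrence

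The next lemma is an elementary discrete relative of the Turán–Nazarov inequality [16]. Similar recurrence arguments appear in [17].

**Lemma 2.** *Let $\Psi$ be a square matrix of size at most $p$ and spectral radius at most one. Let $f(j)=D\Psi^jx$ for a matrix $D$ and a vector $x$, and let $h\ge1$ be an integer.*

*(a) For all integers $u,i\ge0$, $\ \|f(u+ih)\|\le(2i+1)^{p-1}\max_{0\le l<p}\|f(u+lh)\|$.*

*(b) If $j\ge ph$, at least $h/p$ integers $u\in[j-ph,j)$ satisfy $\|f(u)\|\ge2^{-p}\|f(j)\|$.*

*Proof.* Pad with zeros so that $\Psi$ has size $p$.

(a) Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Psi^h$. By Newton's interpolation formula, the remainder of $y^i$ modulo $\prod_l(y-\lambda_l)$ is

$$
\sum_{l=0}^{p-1}\mathsf h_{i-l}(\lambda_1,\dots,\lambda_{l+1})\prod_{l'=1}^{l}(y-\lambda_{l'}).
$$

Here $\mathsf h_{i-l}$ is the sum of all $\binom il$ monomials of degree $i-l$, and is zero if $l>i$. The absolute values of the coefficients of the remainder sum to at most $\sum_{l<p}\binom il2^l\le(2i+1)^{p-1}$. The Cayley–Hamilton theorem for $\Psi^h$ gives the claim.

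(b) For each $h'\in[h]$, the characteristic polynomial of $\Psi^{h'}$ is monic, and the absolute values of its coefficients sum to at most $2^p$. Hence $\|f(j)\|\le2^p\max_{l\in[p]}\|f(j-lh')\|$. One value of $l$ attains the maximum for at least $h/p$ values of $h'$. The corresponding integers $j-lh'$ are distinct. $\blacksquare$

### C.2. The probes cover every direction

This part combines volume doubling [7] with a small-ball argument in the spirit of [18]. We may assume $\tau+s\le n$. Fix an action $a$. Let $\mathscr G_i$ be generated by $z_0$, $(\xi_u,\phi_u)_{u<b_i}$ and $U_0,\dots,U_{i-1}$. The matrix

$$
W_i=I+\sum_{i'<i}\Theta_{t_{i',a}}\Theta_{t_{i',a}}^\top
$$

is $\mathscr G_i$-measurable.

By (1), $\Theta_{u+s}=Hz_u+g+\zeta_u$ for a deterministic matrix $H$ and vector $g$. Here $\zeta_u$ is a fixed linear function of $(\xi_{u'}-\mu,\phi_{u'})_{u\le u'<u+s}$. Call its covariance $\Omega$. For a vector $v$ put $\tilde v=H^\top v$. Given $\mathscr G_i$, for $j\ge0$, the variable $v^\top\Theta_{b_i+s+j}$ is Gaussian with mean and variance

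$$
\begin{aligned}
f_v(j)&=v^\top g+\tilde v^\top\Gamma^jz_{b_i}+\sum_{u=0}^{j-1}\tilde v^\top\Gamma^u\mu,\\
\omega_v(j)&=v^\top\Omega v+\sum_{u=0}^{j-1}\big\|Q^{1/2}(\Gamma^u)^\top\tilde v\big\|^2 .
\end{aligned}\tag{C.1}
$$

The variance is nondecreasing in $j$. Assumption 1 forces $\Gamma$ to have spectral radius at most one. So Lemma 2 applies to $f_v$ with $p=q$ and $\Psi=\left(\begin{smallmatrix}\Gamma&\mu\\0&1\end{smallmatrix}\right)$.

Call block $i$ *covered* if every $v$ with $\|v\|_{W_i}=1$ satisfies

$$
\omega_v(qh)\le1\qquad\text{and}\qquad |f_v(j)|\le2^q\quad(2qh\le j<3qh). \tag{C.2}
$$

This event belongs to $\mathscr G_i$. Condition on $\mathscr G_i$, suppose that the block is not covered, and choose $v$ violating (C.2). The offset $t_{i,a}-b_i-s$ is uniform on $\{qh,\dots,3qh-1\}$ and independent of the noises.

- If the first inequality fails, then for each offset $v^\top\Theta_{t_{i,a}}$ has variance above one. Its absolute value is at least one with probability at least $0.3$.
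- If the second fails, Lemma 2(b) gives at least $h/q$ offsets with $|f_v|>1$. By the symmetry of a Gaussian about its mean, $|v^\top\Theta_{t_{i,a}}|\ge1$ with probability at least $1/(4q^2)$.

Whenever $|v^\top\Theta_{t_{i,a}}|\ge1$, we have $\|\Theta_{t_{i,a}}\|_{W_i^{-1}}\ge1$, and so $\det W_{i+1}\ge2\det W_i$.

Thus the event "block $i$ is covered or the determinant doubles" belongs to $\mathscr G_{i+1}$ and has probability at least $1/(4q^2)$ given $\mathscr G_i$. By the Azuma–Hoeffding inequality, outside a negligible event it occurs for at least $J/(8q^2)$ blocks. By (A.3), the determinant doubles only $O(L^3)$ times. Since $J=L^4$, outside a negligible event some block $i<J$ is covered.

### C.3. From a covered block to later rounds

Let block $i$ be covered and $\|v\|_{W_i}=1$. For $\tau+s\le t\le n$ put $j=t-s-b_i$, so that $3qh\le j\le n$.

*The class $\mathscr S(r,d)$.* Write $j=2qh+u+i'h$ with $0\le u<h$. The points $2qh+u+lh$, $0\le l<q$, lie in $[2qh,3qh)$. Lemma 2(a) and (C.2) give $|f_v(j)|\le2^q(2n/h+1)^d$.

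Next apply Lemma 2(a) with $p=d$ to $u\mapsto Q^{1/2}(\Gamma^u)^\top\tilde v$. For $0\le u<h$ and $0\le i'\le n/h$,

$$
\big\|Q^{1/2}(\Gamma^{u+i'h})^\top\tilde v\big\|^2\le(2n/h+1)^{2d-2}\sum_{l=0}^{d-1}\big\|Q^{1/2}(\Gamma^{u+lh})^\top\tilde v\big\|^2 .
$$

Summing over $u$ and $i'$ and using $\omega_v(qh)\le1$ gives $\omega_v(j)\lesssim(n/h)^{2d-1}$.

*The class $\mathscr S_+(d)$.* Put $\alpha_u=\|(\Gamma^u)^\top\tilde v\|$. From (C.2) and $Q\succeq I/B$ we get $\sum_{u<h}\alpha_u^2\le B$. Since $r=1$, we have $\alpha_{u'}\le B\alpha_u$ for $u'\ge u$. Hence $\alpha_u^2\le B^3/h$ for all $u\ge h$. Comparing $j$ with $2qh$ in the mean, and with $qh$ in the variance, (C.1) gives

$$
|f_v(j)|\lesssim1+\frac{\|z_{b_i}\|+n}{\sqrt h},\qquad \omega_v(j)\lesssim1+\frac nh .
$$

Now consider the $\mathscr G_i$-measurable event that block $i$ is covered and $\|z_{b_i}\|$ obeys the bound in (A.2). On this event, for both classes, $f_v(j)^2+\omega_v(j)\lesssim L^2\Phi(n,h)^2$. Summing over the $O(L^2)$ vectors $v=W_i^{-1/2}\mathbf e_l$ yields

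$$
\mathbb E\big[\|W_i^{-1/2}\Theta_t\|^2\mid\mathscr G_i\big]\lesssim L^4\Phi(n,h)^2 .
$$

Apply (A.1) conditionally on $\mathscr G_i$, and take a union over $a$, $i$ and $t$. Outside a negligible event, every action has a covered block $i$, and $\|\Theta_t\|_{W_i^{-1}}\lesssim L^3\Phi(n,h)$ for that block. Finally, $V_a^t\succeq W_i$ for $t\ge\tau+s$. $\blacksquare$

## Appendix D. Proof for Theorem 3

By induction on $t$, the action $a_t$ of SPAR is $\mathscr H_t$-measurable. Put $\Delta_t=\max_a\hat X_{a,t}-\hat X_{a_t,t}$. Since $a_t=1$ for $t<s$, equations (4) and (5) and Lemma 1 give

$$
R_n^{\rm ex}=\mathbb E\sum_{t=1}^n\Delta_t-\sum_{t=s}^n\mathbb E\psi_{a_t}^t\le\mathbb E\sum_{t=1}^n\Delta_t+1 .
$$

As $\Delta_t\le2B\|\hat z_t\|$, the sum of the $\Delta_t$ has second moment $N^{O(1)}$. By Cauchy–Schwarz, a negligible event contributes at most one to its mean. We may therefore assume (A.2), (A.3) and the conclusions of Theorems 1 and 2.

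Write $w_t=w_{a_t}^t$. In every round $\Delta_t\lesssim Lt^r$. In rounds that use step (c) of SPAR, Theorem 1 and optimism also give

$$
\Delta_t\le2L^4w_t+2/N. \tag{D.1}
$$

Fix an action and a residue modulo $s$. Let $u_1<u_2<\cdots$ be the rounds in $[s,n]$ with this residue in which the action is played. Put $W_j=I+\sum_{i\le j}\Theta_{u_i}\Theta_{u_i}^\top$. Since $u_{j-1}\le u_j-s$,

$$
\min\{1,w_{u_j}^2\}\le2\log\big(1+\|\Theta_{u_j}\|^2_{W_{j-1}^{-1}}\big)=2\log\frac{\det W_j}{\det W_{j-1}} .
$$

Sum over $j$, actions and residues, and use (A.3):

$$
\sum_{t=s}^n\min\{1,w_t^2\}\lesssim kL^5. \tag{D.2}
$$

By (D.1), (D.2) and Cauchy–Schwarz, the rounds that use step (c) and have $w_t\le1$ contribute $O(L^{13/2}\sqrt{kn})$.

The other rounds number $O(kL^5)$, by (D.2) and because at most $s+kJ$ rounds use steps (a) or (b). Each costs $O(Ln^r)$. Alternatively, such a round with $t<\tau+s$ costs $O(L^{6r+1}h^r)$. Such a round with $t\ge\tau+s$ uses step (c), so it costs $O(L^7\Phi(n,h))$ by (D.1) and Theorem 2. Adding these contributions proves the theorem. $\blacksquare$

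## Appendix E. Proof for Theorem 4

We treat both classes at once, with a noise level $\sigma$ and a factor $\lambda$.

- **Case I**, for $\mathscr S(r,d)$: take $\sigma=N^{-2d}$ and $\lambda=1$.
- **Case II**, for $\mathscr S_+(d)$: since $\mathscr S_+(2)\subseteq\mathscr S_+(d)$, set $(r,d)=(1,2)$, and take $\sigma=1$ and $\lambda=L^2$.

In both cases (8) gives

$$
2/3\le\kappa\le r,\qquad \kappa(1+\gamma d/r)\le d. \tag{E.1}
$$

### E.1. The system

Let $T=\lfloor N/2\rfloor$, $\rho=1-1/T$ and $y_t=1-\rho^t$. Take $C_\theta=I_d$, $Q=R=\sigma^2I_d$, $\sigma_\eta=1$ and $\Sigma_0=P$. Let $\Gamma$ be lower triangular, with

$$
\Gamma_{ji}=\binom ji\rho^i\,T^{(j\wedge r)-(i\wedge r)-(j-i)}\quad(1\le i\le j\le d),\qquad \mu_j=T^{(j\wedge r)-j}.
$$

Put $\mathbf p(y)=(T^{j\wedge r}y^j)_{j=1}^d$. The binomial theorem gives $\Gamma\mathbf p(y)+\mu=\mathbf p(\rho y+1/T)$ for all real $y$. Iterating,

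$$
\mathbb Ez_t=\mathbf p(y_t),\qquad \Gamma^t\mathbf p(y)+\mathbf p(y_t)=\mathbf p(\rho^ty+y_t).
$$

Compare the coefficients of $y^i$. Since $y_t\le\min\{1,t/T\}$ and $0\le(j\wedge r)-(i\wedge r)\le\min\{j-i,r-1\}$, we obtain for $t\ge1$

$$
0\le(\Gamma^t)_{ji}=\binom ji\rho^{it}y_t^{\,j-i}\,T^{(j\wedge r)-(i\wedge r)}\le2^dt^{r-1}.
$$

Observability and controllability are immediate.

For the filter, $K=P(P+\sigma^2I)^{-1}$ satisfies $0\preceq K\preceq I$, and the Riccati equation reads $P=\sigma^2(\Gamma K\Gamma^\top+I)$. Thus $\sigma^2I\preceq P\preceq\sigma^2I/\chi$, where $\chi=1/(1+\|\Gamma\|^2)\gtrsim1$. By (3), $APA^\top\preceq P-\sigma^2I\preceq(1-\chi)P$. It follows that $\|A^t\|^2\le(1-\chi)^t/\chi$. The dynamics therefore satisfy Assumptions 1 and 2 once $B\ge B_0(d)$.

### E.2. The actions and the oracle

Put $\epsilon=N^{\kappa-r}\le1$, $c_1=\mathbf e_r$ and $c_\circ=y_T^{\,r-d}\mathbf e_d$. Since $y_T\ge1/2$, we have $\|2c_\circ\|\le2^d$. We use $k$ environments with the same dynamics.

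- In environment $0$, $c_a=(1-\epsilon)c_\circ$ for all $a\ge2$.
- Environment $j\in\{2,\dots,k\}$ differs from environment $0$ only in that $c_j=(1+\epsilon)c_\circ$.

In each of them,

$$
R_n^{\rm K}\lesssim\sqrt n\qquad(n\le N). \tag{E.2}
$$

To see this, let $c$ be the best action vector in round $t$ minus the oracle's action vector. Then $\langle c,\hat z_t\rangle\le0\le\langle c,z_t\rangle$. So the oracle loses at most

$$
|\langle c,e_t\rangle|\;\mathbf 1\big\{|\langle c,\hat z_t\rangle|\le|\langle c,e_t\rangle|\big\}. \tag{E.3}
$$

There are at most three distinct action vectors, so it suffices to bound the mean of (E.3) for a fixed unit vector $c$. This mean is $O(\sigma)$, which settles Case I.

In Case II, $\det\Gamma^u=\rho^{3u}\gtrsim1$ and $\|\Gamma^u\|\lesssim1$ for $u\le N$. Hence $\operatorname{Cov}(\hat z_t)\succeq\sum_{u<t}\Gamma^u(\Gamma^u)^\top-P$ has least eigenvalue $\gtrsim t$ once $t$ exceeds a constant. The density of $\langle c,\hat z_t\rangle$ is then $O(t^{-1/2})$. Since $e_t$ is independent of $\hat z_t$, (E.3) has mean $O(t^{-1/2})$. This proves (E.2).

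### E.3. Gaps and information

Let $F_t=\langle c_1,z_t\rangle$ and $S_t=\langle c_\circ,z_t\rangle$. With $M=(Ty_T)^r$ and $x_t=y_t/y_T$, their means are $Mx_t^r$ and $Mx_t^d$. Note that $N^r\lesssim M\le N^r$. The sequence $y_t$ is increasing and concave, with $y_0=0$ and $y_t\le t/T$. Therefore

$$
t/T\le x_t\le\min\{1,2t/T\}\quad(t\le T),\qquad x_t\ge1\quad(t\ge T). \tag{E.4}
$$

Also $\mathbb E\|z_t-\mathbb Ez_t\|^2\lesssim\sigma^2t^{2r-1}$. By (A.1), there is an event $\mathscr E$, determined by the states and of probability at least $1/2$, on which

$$
|F_t-Mx_t^r|+|S_t-Mx_t^d|\lesssim\nu_t:=\sigma Lt^{r-1/2}\qquad(1\le t\le N).
$$

Put $t_0=L^3$ and $t_1=N^{\gamma\kappa/r}$. By (E.1), $t_1\le N^\gamma$ and $\gamma\kappa/r<1$. Thus $t_0<t_1<T/4$ for large $N$. On $\mathscr E$ we claim

$$
F_t-(1-\epsilon)S_t\gtrsim\begin{cases}t^r,&t_0<t\le T/4,\\ N^\kappa,&T/4<t\le T,\end{cases} \tag{E.5}
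$$

$$
(1+\epsilon)S_t-\max\{F_t,(1-\epsilon)S_t\}\gtrsim N^\kappa\qquad(T\le t\le N), \tag{E.6}
$$

$$
(\epsilon S_t)^2\lesssim\lambda\,(t/t_1)^r\qquad(1\le t\le t_1). \tag{E.7}
$$

For (E.5) and (E.6), first replace $F_t$ and $S_t$ by their means. By (E.4) and $r<d$, the left side of (E.5) is at least $Mx_t^r/2$ in the first range and at least $\epsilon Mx_t^d$ in the second. The left side of (E.6) is at least $\epsilon M$. The errors are of lower order: $\nu_t\le N^{-d}$ in Case I, and $\nu_t=L\sqrt t=o(\min\{t,N^\kappa\})$ uniformly for $t_0<t\le N$ in Case II.

For (E.7), (E.1) gives $\epsilon Mx_t^d\lesssim N^\kappa(t/N)^d\le(t/t_1)^d$. In Case I, $\epsilon^2\nu_t^2\le t_1^{-r}$. In Case II, $\epsilon^2=1/t_1$, so $\epsilon^2\nu_t^2=L^2t/t_1$. This proves the claim.

### E.4. Change of measure

Let $\Lambda=\sum_{0\le i\le\log_2N}2^{-i(r-\kappa)}$ and $\alpha=\alpha_0/(\lambda\Lambda)$, where $\alpha_0>0$ is a small constant chosen below. The constants hidden in this subsection do not depend on $\alpha_0$, although the threshold for $N$ may. Note that $1\le\lambda\Lambda\lesssim\ell_N$.

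It suffices to refute the hypothesis that $R_n^{\rm ex}\le\alpha(k-1)n^\kappa$ in all $k$ environments and for all integers $n\in[N^\gamma,N]$. Under this hypothesis, (E.2) and $\kappa\ge2/3$ give $R_n\le2\alpha(k-1)n^\kappa$ for these $n$.

Let $\mathbb P_j$ be the law of the interaction in environment $j$, conditioned on $\mathscr E$. The states and contexts have the same law under every $\mathbb P_j$. The summands below are nonnegative, so for every $j$ and $1\le x\le N$,

$$
\mathbb E_j\sum_{t\le x}\Big(\max_a\langle c_a,z_t\rangle-\langle c_{a_t},z_t\rangle\Big)\le4\alpha(k-1)\max\{x,2N^\gamma\}^\kappa. \tag{E.8}
$$

Put $p_t=\mathbb P_0(a_t\ne1)/(k-1)$. Combining (E.5) with (E.8) for $j=0$, and using $t_1^r=N^{\gamma\kappa}$, gives

$$
\sum_{t\le t_1}p_tt^r\lesssim t_0^{r+1}+\alpha t_1^r,\qquad \sum_{T/4<t\le T}p_t\lesssim\alpha. \tag{E.9}
$$

For each $i\ge0$ it also gives

$$
\sum_{2^it_1<t\le\min\{2^{i+1}t_1,\,T/4\}}p_t\lesssim\frac{\alpha(2^{i+1}N^\gamma)^\kappa}{(2^it_1)^r}\lesssim\alpha\,2^{-i(r-\kappa)} .
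$$

The sum on the left is empty for $i>\log_2N$. Consequently $\sum_{t_1<t\le T}p_t\lesssim\alpha\Lambda\le\alpha_0$.

Let $k'=\lfloor(k-1)/8\rfloor$, so that $T+k'\le N$. Let $\mathscr A_j$ be the event that action $j$ is played in some round of $(t_1,T+k']$. As $p_t\le1/(k-1)$,

$$
\frac1{k-1}\sum_{j=2}^k\mathbb P_0(\mathscr A_j)\le\frac18+O(\alpha_0). \tag{E.10}
$$

Let $\mathbb P_j'$ be the law, conditioned on $\mathscr E$, when rewards come from environment $j$ for $t\le t_1$ and from environment $0$ afterwards. Driven by the same noises, this interaction agrees with the one in environment $j$ until $j$ is first chosen after $t_1$. Hence $\mathbb P_j'(\mathscr A_j)=\mathbb P_j(\mathscr A_j)$.

Apply the chain rule for relative entropy given the states and contexts. Together with (E.7) and (E.9), it gives

$$
\frac1{k-1}\sum_{j=2}^k\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j')
=\frac{1}{k-1}\,\mathbb E_0\sum_{t\le t_1}\mathbf 1\{a_t\ne1\}\frac{(2\epsilon S_t)^2}{2}
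\lesssim\frac{\lambda t_0^{r+1}}{t_1^r}+\alpha\lambda\le o(1)+\alpha_0 .
$$

By Pinsker's and Jensen's inequalities and (E.10), the average of $\mathbb P_j(\mathscr A_j)$ over $j\ge2$ is at most $1/2$, if $\alpha_0$ is small and $N$ is large. Choose $j$ with $\mathbb P_j(\mathscr A_j)\le1/2$.

Outside $\mathscr A_j$, action $j$ is missed in all rounds $T,\dots,T+k'$. By (E.6), the left side of (E.8) at $x=N$ is then $\gtrsim(k'+1)N^\kappa\ge(k-1)N^\kappa/8$. The right side is $O(\alpha_0(k-1)N^\kappa)$. For small $\alpha_0$ this is a contradiction. $\blacksquare$

## Appendix F. Proofs for Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Theorem 4. Since $1/2<\kappa/r\le1$, the choice $h=\lceil N^{\gamma\kappa/r}\rceil$ satisfies $k\le h\le N$. Also $\sqrt{kn}\le kn^\kappa$.

If $\kappa=r$, use the term $n^r$ in Theorem 3. Otherwise, for $N^\gamma\le n\le N$, we have $h^r\lesssim n^\kappa$ and $h\ge n^{\gamma\kappa/r}$. By (8), the latter gives $(n/h)^d\le n^{d(1-\gamma\kappa/r)}=n^\kappa$ for $\mathscr S(r,d)$. For $\mathscr S_+(d)$ it gives $n/\sqrt h\le n^{1-\gamma\kappa/2}=n^\kappa$. $\blacksquare$

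*Proof of Corollary 2.* Theorem 4 applies to a horizon-free learner for every $\gamma$ and all large $N$. For $\mathscr S(r,d)$ take $\gamma=1-r/d$. Then $\kappa=r$, and the resulting horizons $n\ge N^\gamma$ tend to infinity and satisfy $L\lesssim\log n$. For $\mathscr S_+(d)$ take $\gamma$ so small that $2/(2+\gamma)>r'$.

For the converse, use the epochs $N/2<t\le N$ with $N=1,2,4,\dots$. In each epoch run SPAR without probes, keeping in (6) only the rounds of that epoch. The proof of Theorem 1 is unchanged, with the discarded regressors set to zero. The bound with the term $n^r$ in Appendix D uses neither the probes nor Theorem 2.

Hence, for large $N\ge k$, any initial part of the epoch contributes $O(L^{6r+6}kN^r)$ to (4). The finitely many earlier epochs contribute a constant, which may depend on $k$. Summing over $N<2n$ completes the proof. $\blacksquare$
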